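\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{A cofactor proof of the filtered GSVD expansion\\
for subspace projection regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace projection regularization treats a Bayesian linear inverse problem by
stopping the generalized Golub--Kahan bidiagonalization early. For positive
definite noise and prior covariances, and in exact arithmetic, H.~Li proved that
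each iterate is a filtered generalized singular value decomposition (GSVD)
expansion whose filter factors are determined by the Ritz values. We give a short
proof of this theorem. A corner cofactor of a shifted tridiagonal matrix does not
depend on the shift. This known fact gives an identity in the shift, and the
theorem follows by evaluating it at zero and at a squared generalized singular
value. The argument uses no conjugate gradient theory, Krylov subspaces, matrix
polynomials or pseudoinverses. It covers forward matrices of any rank, repeated
generalized singular values, and every step of the iteration including the last.

\medskip\noindent
\textbf{Keywords} Bayesian inverse problem $\cdot$ subspace projection
regularization $\cdot$ generalized Golub--Kahan bidiagonalization $\cdot$ filter
factors $\cdot$ Ritz values

\smallskip\noindent
\textbf{Mathematics Subject Classification} 65F22 $\cdot$ 65F10 $\cdot$ 15A15
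\end{abstract}

\section{Introduction}

Many reconstruction tasks in imaging and geophysics lead, after discretization, to
a linear model
\[
  b=Ax+\epsilon,\qquad A\in\R^{m\times n},\qquad \epsilon\sim\mathcal N(0,M),
\]
in which $A$ is ill conditioned or rank deficient. Let $x$ have the prior
$\mathcal N(0,\lambda^{-1}N)$, where $M$ and $N$ are symmetric positive definite,
and write $\|x\|_G=(x^\top Gx)^{1/2}$. The mode of the posterior distribution solves
\begin{equation}\label{map}
  \min_{x\in\R^n}\bigl\{\|Ax-b\|_{M^{-1}}^2+\lambda\|x\|_{N^{-1}}^2\bigr\}.
\end{equation}
Chung and Saibaba \cite{CS} developed a hybrid method for \eqref{map} from the
generalized Golub--Kahan bidiagonalization (gen-GKB) \cite{Arioli}. The algorithm
genGKB\_SPR of Li \cite{Li} uses the same process for subspace projection
regularization (SPR). It drops the penalty term and minimizes the misfit over
growing subspaces, so that the step number $k$ replaces $\lambda$.

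The analysis in \cite{Li} culminates in its Theorem~4.3, which expresses the
$k$-th iterate as a filtered GSVD expansion. The filter factor of a generalized
singular value $\gamma_i$ is
\begin{equation}\label{introfilter}
  f_i^{(k)}=1-\prod_{j=1}^k
  \frac{(\theta_j^{(k)})^2-\gamma_i^2}{(\theta_j^{(k)})^2},
\end{equation}
where the $\theta_j^{(k)}$ are the singular values of the projected matrix. Their
squares are called the Ritz values. The proof in \cite{Li} whitens the problem and
identifies the iterate with a conjugate gradient (CG) iterate. It then extends a
result of van der Sluis and van der Vorst \cite[Property~2.8]{SV} to semidefinite
systems, and returns to the original variables through a computation with
pseudoinverses. The link between the iterate and the Ritz values is imported from
\cite{SV}.

When $M$ and $N$ are identity matrices, \eqref{introfilter} is the classical
filter formula for LSQR \cite{PS,Hansen}. It also gives the shrinkage factors of
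partial least squares regression \cite{LC,Kraemer}. The proofs known to us write
the iterate as $q(A^\top A)A^\top b$ and then determine the polynomial $q$. One way
is to show, using orthogonality, that the zeros of $1-tq(t)$ are the Ritz values;
see \cite{SV,PPV}. The shortest way we know combines the Cayley--Hamilton theorem
with the exactness of the Lanczos approximation for polynomials of degree less
than $k$; see \cite{Saad} and \cite[\S1.1]{CGMM}.

We instead use a fact from the study of shifted linear systems: the residual of
the Lanczos approximation, multiplied by the determinant of the shifted
tridiagonal matrix, is the same for all shifts. This fact and its cofactor proof
are well known. Chen, Greenbaum, Musco and Musco
\cite[Lemma~2.2 and Corollary~2.4]{CGMM} apply it at shifts away from the spectrum
to bound errors in matrix functions, and Zemke \cite{Zemke} uses adjugates of
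shifted Hessenberg matrices to describe Krylov methods in general. Our observation
is that the shift should be placed \emph{on} the spectrum. There the shifted
operator annihilates one spectral coordinate, and the filter factor can be read
off without representing the iterate by a matrix polynomial. We derive the
required identity within the proof, so no result from these papers is assumed.

The paper contains the following.
\begin{itemize}
\item We prove \cite[Theorem~4.3]{Li} in full, directly from the gen-GKB
  recurrences (Theorem~\ref{main}). The argument consists of one triangular minor
  and two substitutions. It needs no assumption on the rank of $A$, on the
  multiplicities of the $\gamma_i$, or on the coefficients of $b$.
\item For completeness, we prove the other two theorems of \cite{Li} by short
  standard arguments. The convergence of the Ritz pairs is proved in the sense of
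  finite termination. The distance formula for the solution subspaces is proved
  under the assumptions of \cite{Li}, namely distinct nonzero generalized singular
  values and nonzero corresponding data coefficients.
\end{itemize}

Section~\ref{s2} introduces the GSVD coordinates, and Section~\ref{s3} defines the
iteration. The main proof is in Section~\ref{s4}. Section~\ref{s5} treats the other
two theorems, and Section~\ref{s6} concludes. As in \cite{Li}, the analysis is in
exact arithmetic.

\section{GSVD coordinates for the Bayesian linear inverse problem}\label{s2}

Equip $\R^n$ with the inner product $\ip{x}{x'}=x^\top N^{-1}x'$ and $\R^m$ with
$\ip{h}{h'}=h^\top M^{-1}h'$. The adjoint of $A$ is then $A^*=NA^\top M^{-1}$. Put
\[
  C=A^*A,\qquad d=A^*b,\qquad r=\operatorname{rank}A.
\]
Write $M^{-1}=L_M^\top L_M$ and $N^{-1}=L_N^\top L_N$ with square factors. Take a
singular value decomposition $L_MAL_N^{-1}=U_A\Sigma_AU_L^\top$, with nonzero
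singular values $\sigma_1\ge\dots\ge\sigma_r$, and set $Z=L_N^{-1}U_L$. Then
\begin{equation}\label{gsvd}
  L_MAZ=U_A\Sigma_A,\qquad Z^\top N^{-1}Z=I .
\end{equation}
This is the GSVD of $\{L_MA,L_N\}$ in the normalization of \cite{Li}, in which the
nonzero generalized singular values are $\gamma_i=\sigma_i$. Denote the columns of
$U_A$ and $Z$ by $u_{A,i}$ and $z_i$.

The $z_i$ form an orthonormal basis, and \eqref{gsvd} gives
$A^*=Z\Sigma_A^\top U_A^\top L_M$ and $C=Z\Sigma_A^\top\Sigma_AZ^{-1}$. Hence the
range of $A^*$ is $\spn\{z_1,\dots,z_r\}$, and for $1\le i\le r$ and $x\in\R^n$,
\begin{equation}\label{coord}
  \ip{z_i}{Cx}=\gamma_i^2\ip{z_i}{x},\qquad
  \ip{z_i}{d}=\sigma_i\,u_{A,i}^\top L_Mb .
\end{equation}

\section{Generalized Golub--Kahan bidiagonalization and the SPR iterate}\label{s3}

Starting with $v_0=0$, gen-GKB computes, for $j=1,2,\dots$,
\begin{equation}\label{gkb}
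  \beta_1u_1=b,\qquad
  \alpha_jv_j=A^*u_j-\beta_jv_{j-1},\qquad
  \beta_{j+1}u_{j+1}=Av_j-\alpha_ju_j .
\end{equation}
Each scalar on the left is the norm of the corresponding right-hand side. If a
right-hand side vanishes, we set the scalar and the vector to zero, and all later
ones then vanish too. We say that \emph{step $k$ is reached} if $v_k\ne0$. In that
case $\alpha_j,\beta_j>0$ for $j\le k$, and genGKB\_SPR computes
\begin{equation}\label{iterate}
  x_k=V_ky_k,\qquad y_k=\argmin_{y\in\R^k}\|B_ky-\beta_1e_1\|_2 ,
\end{equation}
where $e_j$ denotes a column of an identity matrix and
\[
  V_k=(v_1,\dots,v_k),\qquad
  B_k=\begin{pmatrix}
    \alpha_1&&\\ \beta_2&\ddots&\\ &\ddots&\alpha_k\\ &&\beta_{k+1}
  \end{pmatrix}\in\R^{(k+1)\times k}.
\]
The matrix $B_k$ has full column rank, so its singular values
$\theta_1^{(k)},\dots,\theta_k^{(k)}$ are positive. Their squares are the
eigenvalues of the tridiagonal matrix $T_k=B_k^\top B_k$.

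Let $\rho=\alpha_1\beta_1$. The first step of \eqref{gkb} and the normal equations
of \eqref{iterate} give
\begin{equation}\label{start}
  d=\rho V_ke_1,\qquad x_k=\rho V_kT_k^{-1}e_1 .
\end{equation}
Applying $A^*$ to $Av_j=\alpha_ju_j+\beta_{j+1}u_{j+1}$ gives
\begin{equation}\label{three}
  Cv_j=\alpha_j\beta_jv_{j-1}+(\alpha_j^2+\beta_{j+1}^2)v_j
       +\alpha_{j+1}\beta_{j+1}v_{j+1},
\end{equation}
or in matrix form
\begin{equation}\label{lanczos}
  CV_k=V_kT_k+g_ke_k^\top,\qquad g_k=\alpha_{k+1}\beta_{k+1}v_{k+1}.
\end{equation}

\begin{remark}\label{orth}
The nonzero $u_j$ are orthonormal, and so are the nonzero $v_j$. Indeed, suppose
this holds for $u_1,\dots,u_j$ and $v_1,\dots,v_{j-1}$. Then \eqref{gkb} gives, in turn,
\begin{align*}
  \ip{\alpha_jv_j}{v_l}
   &=\ip{u_j}{\alpha_lu_l+\beta_{l+1}u_{l+1}}-\beta_j\delta_{l,j-1}=0 &&(l<j),\\
  \ip{\beta_{j+1}u_{j+1}}{u_l}
   &=\ip{v_j}{\alpha_lv_l+\beta_lv_{l-1}}-\alpha_j\delta_{lj}=0 &&(l\le j).
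\end{align*}
It follows that $\|AV_ky-b\|_{M^{-1}}=\|B_ky-\beta_1e_1\|_2$. Thus $x_k$ is the
unique minimizer of the misfit over the solution subspace
$\mathcal S_k=\spn\{v_1,\dots,v_k\}$, which is its variational description in
\cite{Li}. Section~\ref{s4} does not use this remark.
\end{remark}

\section{Filtered GSVD expansion of the genGKB\_SPR iterate}\label{s4}

\begin{theorem}[{\cite[Theorem~4.3]{Li}}]\label{main}
Let $A\in\R^{m\times n}$ and $b\in\R^m$, and let $M$ and $N$ be symmetric positive
definite. If step $k$ is reached, then
\[
  x_k=\sum_{i=1}^r f_i^{(k)}\,\frac{u_{A,i}^\top L_Mb}{\sigma_i}\,z_i,
  \qquad
  f_i^{(k)}=1-\prod_{j=1}^k\frac{(\theta_j^{(k)})^2-\gamma_i^2}{(\theta_j^{(k)})^2}.
\]
\end{theorem}

\begin{proof}
For $t\in\R$ let
\[
  \chi(t)=\det(T_k-tI)=\prod_{j=1}^k\bigl((\theta_j^{(k)})^2-t\bigr),\qquad
  a(t)=\rho\adj(T_k-tI)\,e_1 ,
\]
where $\adj$ is the adjugate, so that $(T_k-tI)a(t)=\rho\chi(t)e_1$. Deleting the
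first row and last column of $T_k-tI$ leaves a triangular matrix whose diagonal is
the subdiagonal of $T_k$ (an empty matrix, with determinant $1$, if $k=1$). Hence
the last entry of $a(t)$ is a constant $\kappa$ independent of $t$. Subtracting
$tV_k$ from \eqref{lanczos} and multiplying by $a(t)$, we get
\begin{equation}\label{key}
  (C-tI)V_ka(t)=\chi(t)\,d+\kappa g_k .
\end{equation}
Fix $i\le r$ and take the inner product of \eqref{key} with $z_i$. By
\eqref{start} we have $V_ka(0)=\chi(0)x_k$, so \eqref{coord} gives
\begin{align*}
  \chi(0)\gamma_i^2\ip{z_i}{x_k}&=\chi(0)\ip{z_i}{d}+\kappa\ip{z_i}{g_k}
     &&\text{at } t=0,\\
  0&=\chi(\gamma_i^2)\ip{z_i}{d}+\kappa\ip{z_i}{g_k}
     &&\text{at } t=\gamma_i^2 .
\end{align*}
Subtracting and dividing by $\chi(0)\gamma_i^2>0$ yields
\[
  \ip{z_i}{x_k}
  =\Bigl(1-\frac{\chi(\gamma_i^2)}{\chi(0)}\Bigr)\frac{\ip{z_i}{d}}{\gamma_i^2}
  =f_i^{(k)}\,\frac{u_{A,i}^\top L_Mb}{\sigma_i}.
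\]
The coordinates with $i>r$ vanish, because by \eqref{gkb} every $v_j$ lies in the
range of $A^*$.
\end{proof}

No case distinctions arise. Each coordinate is computed separately, so repeated
$\gamma_i$ and a nontrivial null space cause no difficulty. We never divide by
$\ip{z_i}{d}$, by $\chi(\gamma_i^2)$ or by $\alpha_{k+1}\beta_{k+1}$. The proof
therefore includes vanishing data coefficients, Ritz values equal to some
$\gamma_i^2$, and the last step of the process.

\begin{remark}
For comparison, the Cayley--Hamilton proof mentioned in the introduction also
starts from \eqref{start} and \eqref{lanczos}. It first proves by induction the
exactness lemma $C^jd=\rho V_kT_k^je_1$ for $j<k$. It then introduces the
polynomial $q(t)=(1-\chi(t)/\chi(0))/t$ and obtains $q(T_k)=T_k^{-1}$ from the
Cayley--Hamilton theorem. Since $\deg q<k$, it concludes that $x_k=q(C)d$, and
finally it diagonalizes $q(C)$. That proof is also short, and the saving here lies
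mainly in what has to be established. The triangular minor replaces both the
exactness lemma and the Cayley--Hamilton theorem, and no higher power of $C$ or
$T_k$ is formed.
\end{remark}

\begin{remark}
The same two substitutions apply to the hybrid method of \cite{CS}. For
$\lambda\ge0$, its iterate is $V_ky$, where $y$ minimizes
$\|B_ky-\beta_1e_1\|_2^2+\lambda\|y\|_2^2$. This iterate equals
$V_ka(-\lambda)/\chi(-\lambda)$. Using $t=-\lambda$ in place of $t=0$ shows that
its filter factors are
\[
  \frac{\gamma_i^2}{\gamma_i^2+\lambda}
  \biggl(1-\prod_{j=1}^k
  \frac{(\theta_j^{(k)})^2-\gamma_i^2}{(\theta_j^{(k)})^2+\lambda}\biggr),
  \qquad 1\le i\le r,
\]
in agreement with the CG formula for the shifted normal equations.
\end{remark}

\section{Further regularization properties}\label{s5}

We now turn to the other two theorems of \cite{Li}. Neither is needed for
Theorem~\ref{main}. Theorem~4.2 of \cite{Li} states, without a rate, that the Ritz
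pairs converge to generalized eigenpairs. Since the process is finite, we make
this precise as exactness at the last step. The argument is the usual one for the
Lanczos process.

\begin{theorem}
Suppose that $d\ne0$. Then there is a last step $\ell\le r$ that is reached. If
$T_\ell p=\theta^2p$ with $p\ne0$, then $z=V_\ell p$ is nonzero and satisfies
$A^\top M^{-1}Az=\theta^2N^{-1}z$.
\end{theorem}

\begin{proof}
Step $1$ is reached because $d\ne0$. By Remark~\ref{orth}, the nonzero $v_j$ are
orthonormal vectors in the $r$-dimensional range of $A^*$. Hence $\ell\le r$ and
$z\ne0$. Since $g_\ell=0$, relation \eqref{lanczos} gives $Cz=\theta^2z$. Now
multiply by $N^{-1}$.
\end{proof}

Next let $\mathcal Z_k=\spn\{z_1,\dots,z_k\}$. The distance
$\dist(\mathcal S_k,\mathcal Z_k)$ is the sine of the largest angle that a nonzero
vector of $\mathcal S_k$ makes with $\mathcal Z_k$ in the $N^{-1}$-inner product.
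For $1\le k\le r$, partition
\[
  D=\diag\bigl(\sigma_iu_{A,i}^\top L_Mb\bigr)_{i=1}^r
   =\begin{pmatrix}D_1&\\&D_2\end{pmatrix},\qquad
  H_k=\bigl(\sigma_i^{2j-2}\bigr)_{i\le r,\;j\le k}
   =\begin{pmatrix}H_{k1}\\H_{k2}\end{pmatrix},
\]
where $D_1$ and $H_{k1}$ have order $k$. The Vandermonde description of
$\mathcal S_k$ below is the one used in \cite[\S6.4]{Hansen} and \cite{HJ,Jia,Li}.
We read off the angle directly from it.

\begin{theorem}[{\cite[Theorem~4.1]{Li}}]
Suppose that $\gamma_1,\dots,\gamma_r$ are distinct and that
$u_{A,i}^\top L_Mb\ne0$ for all $i\le r$. Then every step $k\le r$ is reached, and
\[
  \dist(\mathcal S_k,\mathcal Z_k)
  =\frac{\|\Delta_k\|_2}{(1+\|\Delta_k\|_2^2)^{1/2}},\qquad
  \Delta_k=D_2H_{k2}H_{k1}^{-1}D_1^{-1},
\]
where the empty matrix $\Delta_r$ has norm zero.
\end{theorem}

\begin{proof}
By \eqref{three}, the vectors $d,Cd,\dots,C^{k-1}d$ lie in
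$\spn\{v_1,\dots,v_k\}$. By \eqref{coord}, their coordinates with respect to
$z_1,\dots,z_r$ are the columns of $DH_k$. The block $D_1H_{k1}$ is invertible,
being the product of an invertible diagonal matrix and a Vandermonde matrix with
distinct nodes. These $k$ vectors are therefore independent, so step $k$ is
reached and they span $\mathcal S_k$.

Thus $\mathcal S_k$ consists of the vectors with coordinates $(y,\Delta_ky)$,
$y\in\R^k$. For $y\ne0$, the angle between such a vector and $\mathcal Z_k$ has
tangent $\|\Delta_ky\|_2/\|y\|_2$. The largest angle has tangent $\|\Delta_k\|_2$,
which gives the stated sine.
\end{proof}

\section{Conclusion}\label{s6}

For positive definite covariances and in exact arithmetic, we have derived the
filtered GSVD expansion of every genGKB\_SPR iterate from the single identity
\eqref{key}. At $t=0$ this identity contains the iterate, and at $t=\gamma_i^2$ the
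$i$-th coordinate of its left-hand side vanishes. The remainder term is the same at
both points, so subtraction gives the filter factor.

\begin{thebibliography}{99}

\bibitem{Arioli}
Arioli, M.: Generalized Golub--Kahan bidiagonalization and stopping criteria.
SIAM J. Matrix Anal. Appl. \textbf{34}(2), 571--592 (2013)

\bibitem{CGMM}
Chen, T., Greenbaum, A., Musco, C., Musco, C.: Error bounds for Lanczos-based
matrix function approximation. SIAM J. Matrix Anal. Appl. \textbf{43}(2), 787--811
(2022). arXiv:2106.09806

\bibitem{CS}
Chung, J., Saibaba, A.K.: Generalized hybrid iterative methods for large-scale
Bayesian inverse problems. SIAM J. Sci. Comput. \textbf{39}(5), S24--S46 (2017)

\bibitem{Hansen}
Hansen, P.C.: Rank-Deficient and Discrete Ill-Posed Problems: Numerical Aspects of
Linear Inversion. SIAM, Philadelphia (1998)

\bibitem{HJ}
Huang, Y., Jia, Z.: Some results on the regularization of LSQR for large-scale
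discrete ill-posed problems. arXiv:1503.01864 (2015)

\bibitem{Jia}
Jia, Z.: Approximation accuracy of the Krylov subspaces for linear discrete
ill-posed problems. arXiv:1805.10132 (2018)

\bibitem{Kraemer}
Kr\"amer, N.: On the shrinkage behavior of partial least squares regression.
arXiv:math/0503495 (2005)

\bibitem{Li}
Li, H.: Subspace projection regularization for large-scale Bayesian linear inverse
problems. arXiv:2310.18618 (2023)

\bibitem{LC}
Lingj{\ae}rde, O.C., Christophersen, N.: Shrinkage structure of partial least
squares. Scand. J. Statist. \textbf{27}(3), 459--473 (2000)

\bibitem{PPV}
Paige, C.C., Parlett, B.N., van der Vorst, H.A.: Approximate solutions and
eigenvalue bounds from Krylov subspaces. Numer. Linear Algebra Appl.
\textbf{2}(2), 115--133 (1995)

\bibitem{PS}
Paige, C.C., Saunders, M.A.: LSQR: An algorithm for sparse linear equations and
sparse least squares. ACM Trans. Math. Software \textbf{8}, 43--71 (1982)

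\bibitem{Saad}
Saad, Y.: Analysis of some Krylov subspace approximations to the matrix
exponential operator. SIAM J. Numer. Anal. \textbf{29}(1), 209--228 (1992)

\bibitem{SV}
van der Sluis, A., van der Vorst, H.A.: The rate of convergence of conjugate
gradients. Numer. Math. \textbf{48}, 543--560 (1986)

\bibitem{Zemke}
Zemke, J.-P.M.: Abstract perturbed Krylov methods. Linear Algebra Appl.
\textbf{424}, 405--434 (2007)

\end{thebibliography}
\end{document}
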